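# A corrected convergence theorem, with a short proof, for Pham's exact penalty algorithm with space dilation

Claude

*Autonomous unpublished manuscript*

Pham Trong Quat's theorem on his exact penalty algorithm for coercive convex problems with a Slater point says that the penalty coefficient eventually stops growing and that every accumulation point is a solution. We show by examples that both assertions can fail as printed. We give a short, self-contained proof of the first when the line search tolerance is asymptotically negligible relative to the feasibility tolerance. We prove the second when, in addition, the final coefficient is not exactly the least exact one. Without either condition, some accumulation point is still a solution.

## 1. Introduction

Let $f,F\colon R^n\to R$ be convex, and consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad F(x)\le 0. \tag{1}$$

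Our standing assumptions are

$$f(x)\to+\infty \ \text{ as } |x|\to+\infty,\qquad F(\tilde x)<0 \ \text{ for some } \tilde x. \tag{2}$$

Write $f^*$ for the optimal value, and put

$$P(x,c)=f(x)+cF(x)_+,\qquad c^*=\inf\{c\ge 0:\ \min P(\cdot,c)=f^*\}.$$

Pham [10] solves (1) by applying his space dilation method [9] to $P(\cdot,c_k)$, doubling $c_k$ whenever progress stalls at a point with $F>v_k$. His algorithm draws on Kiwiel's penalty method [6], Shor's operators [11] and the line searches of Mifflin [7] and Wolfe [12]. Theorem 3 of [10] asserts that

(a) $c_k$ is eventually constant;

(b) the iterates have an accumulation point, and every such point solves (1).

This statement cannot be proved as printed, because it is false. With $\alpha_k$ denoting the line search tolerance, we prove (a) under the condition

$$\alpha_k/v_k\to0, \tag{A}$$

and (b) under (A) together with

$$c^*\notin\{1,2,4,\dots\}. \tag{B}$$

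Neither condition can be deleted, and each corresponds to a gap in [10].

- Lemma 2 of [10] places all subgradients of an iteration in a ball of radius $2v_k^2$. This tacitly uses a bound such as $\alpha_k\le v_k^2$, which implies (A) because then $\alpha_k/v_k\le\sqrt{\alpha_k}\to0$. Since $v_k\ge2^{-k}$, one can also secure (A) in advance, for instance by taking $\alpha_k=4^{-k}$.
- Lemma 1 of [10] shows that *one* accumulation point is feasible. The others may be infeasible if $c_k$ stops exactly at $c^*$.

The argument in [10] imports the lemmas and the convergence proof of [9]. It then splits the search direction into an objective part and a constraint part, and bounds the latter away from zero by upper semicontinuity of the Goldstein subdifferential. We know of no other analysis of this algorithm. For other methods, a similar splitting appears in Grimmer and Jia [4, Lemma 2], and a semicontinuity argument in Bigi and Tomassini [2, Theorem 9].

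Our proof needs none of these tools. If an average of subgradients is short, then for any point $z$ one of them has almost nonnegative slope towards $z$. We apply the subgradient inequality to that one subgradient. The choice $z=\tilde x$ bounds the penalty coefficient, and an arbitrary $z$ gives optimality. The only background fact required is that a finite convex function is Lipschitz, with bounded subgradients, on bounded sets.

Several ingredients are known. Bounding a multiplier by evaluation at a Slater point is classical (see [8]), and a related directional test for smooth constraints is used in [5]. The comparison of two penalty coefficients that ends our proof is standard in exact penalty theory (see [1]). Lemma 1 and convergence for a fixed coefficient are attributed in [10] to [9]. We have not consulted [9]; we prove these facts here and claim no novelty for them. For nonconvergent iterates of other convex descent methods, see [3].

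Section 2 states the algorithm, Section 3 contains the proof, and Section 4 gives the two counterexamples.

Throughout, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are Euclidean and $a_+=\max\{a,0\}$. The dilation along a unit vector $\xi$ is $R_\beta(\xi)u=u+(\beta-1)\langle\xi,u\rangle\xi$.

## 2. Algorithm

As in [10], fix $\delta,\beta_2\in(0,1)$, positive sequences $\delta_k\to0$ and $\alpha_k\to0$, and numbers satisfying

$$0<m_2<m_1<\tfrac12,\qquad \frac{m_1}{1-m_1}\le\beta_1<1,\qquad L>\max\{0,2f(\bar x)\}, \tag{3}$$

where $\bar x$ is feasible. In particular $L>f^*$.

Start with $x^{-1}=x^0\in R^n$ and $c_0=v_0=1$, and write $P_k=P(\cdot,c_k)$. To *sample* a point $y$ in iteration $k$ means to choose any

$$g\in\partial f(y)\ \text{ if } F(y)\le0,\qquad g\in\partial f(y)+c_k\partial F(y)\ \text{ if } F(y)>0 .$$

In both cases $g\in\partial P_k(y)$. Iteration $k$ runs as follows.

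**Step 0.** Put $x=x^k$, sample $x^k$, and call the resulting subgradient $d$. Put

$$\varepsilon_k=\max\big\{|P_k(x^{k-1})-P_k(x^k)|^{1/2},\ \delta_k\big\}.$$

**Step 1.** If $|d|\le\varepsilon_k$, go to Step 7.

**Step 2.** Find $0\le t_L\le t_R$ with $t_R>0$, $(t_R-t_L)|d|\le\alpha_k$ and

$$P_k(x-t_Ld)\le P_k(x)-m_2t_L|d|^2, \tag{4}$$

$$P_k(x-t_Rd)\ge P_k(x)-m_1t_R|d|^2. \tag{5}$$

Put $y=x-t_Rd$, and then replace $x$ by $x-t_Ld$.

**Step 3.** If $|x-x^k|>\delta$ or $P_k(x^k)-P_k(x)>\delta$, go to Step 7.

**Step 4.** Sample $y$ to obtain $g$, and put $\xi=(g-d)/|g-d|$. Go to Step 5 if $\langle g,d-g\rangle\ge0$, and to Step 6 if not.

**Step 5.** Replace $d$ by $R_{\beta_1}(\xi)d$ and return to Step 1.

**Step 6.** Replace $d$ by the first of the vectors $q^j=R_{\beta_2}(\xi)^jg$, $j\ge1$, for which

$$|q^j|^2\le\gamma:=|d|^2\left[1-\frac{(1-\beta_1^2)(1-2m_1)\varepsilon_k^2}{|d-g|^2}\right],$$

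and return to Step 1.

**Step 7.** Put $x^{k+1}=x$, and let $\eta_k$ be the largest value of $|x-x^k|$ during this iteration. If

$$|P_k(x^{k-1})-P_k(x^k)|\le v_k,\qquad \eta_k\le v_k^2,\qquad P_k(x^k)<L, \tag{6}$$

put $v_{k+1}=v_k/2$. If (6) holds and $F(x^{k+1})>v_k$, also put $c_{k+1}=2c_k$. A parameter not changed by these rules keeps its value.

This is the algorithm of [10], with the indices of $c$ and $v$ lowered by one and evident misprints corrected. The line search concerns $P_k$ rather than $f$, and its tolerance involves $|d|$. Step 6 tests the squared norm, and $\eta_k$ ranges over the current iteration.

Step 2 can always be carried out: take for $t_L$ the largest number satisfying (4), and take $t_R$ slightly larger. Our proof covers any choice, including the bisection search of [10].

Let $T$ be the set of iterations in which (6) holds, and put $\Delta_k=P_k(x^k)-P_k(x^{k+1})\ge0$. Every point $y$ sampled in iteration $k$ satisfies

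$$|y-x^k|\le\eta_k+\alpha_k. \tag{7}$$

## 3. Convergence of the algorithm

**Lemma 1.** *The vector $d$ is always a convex combination of the subgradients sampled in the current iteration, and every iteration is finite.*

*Proof.* In Step 4, inequality (5) and the subgradient inequality at $y$ give $\langle g,d\rangle\le m_1|d|^2$. Hence

$$|d|\,|d-g|\ge\langle d,d-g\rangle\ge(1-m_1)|d|^2>0. \tag{8}$$

The point nearest the origin on the line through $d$ and $g$ is therefore

$$p=d+\lambda(g-d),\qquad 0<\lambda=\frac{\langle d,d-g\rangle}{|d-g|^2}\le\frac1{1-m_1}.$$

On this line, $R_\beta(\xi)u=p+\beta(u-p)$. Step 5 thus produces $d+(1-\beta_1)\lambda(g-d)$, which lies in the segment $[d,g]$ because $\beta_1\ge m_1$. In Step 6 we have $\lambda<1$, so $q^j\in[p,g]\subset[d,g]$. The first claim follows by induction.

By (8) and $|d|>\varepsilon_k$,

$$|p|^2\le|R_{\beta_1}(\xi)d|^2=|d|^2-(1-\beta_1^2)\frac{\langle d,d-g\rangle^2}{|d-g|^2}<\gamma .$$

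Since $q^j\to p$, Step 6 terminates, and either update has squared norm at most $\gamma$. By Step 3, the sampled points lie within $\delta+\alpha_k$ of $x^k$, so $|d-g|$ is bounded during the iteration. Thus $|d|$ decreases geometrically, and the iteration ends. ∎

**Lemma 2.** *Let $K$ be an infinite set of iterations along which $x^k$ is bounded and $\varepsilon_k,\eta_k,\Delta_k\to0$. Let $z\in R^n$. Then there are points $z^k$, and points $y^k$ sampled in iteration $k$ with subgradients $g^k$, such that along $K$*

$$y^k-x^k\to0,\qquad z^k\to z,\qquad \langle g^k,z^k-y^k\rangle\ge-o(1).$$

*Proof.* For large $k\in K$ we have $\eta_k,\Delta_k\le\delta$, so the iteration ends through Step 1. Its last $d$ satisfies $\langle d,z-x^k\rangle\ge-\varepsilon_k|z-x^k|$. By Lemma 1, so does some subgradient $g^k$, sampled at a point $y^k$. Put $z^k=z+y^k-x^k$ and use (7). ∎

**Theorem 3.** *Assume (2), and consider any run of the algorithm with parameters as in Section 2.*

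i) *If (A) holds, then $c_k$ is eventually constant.*

ii) *Suppose that $c_k=c$ for all large $k$, as is the case under (A). Then $\{x^k\}$ is bounded, $P(x^k,c)\to\min P(\cdot,c)=f^*$, and some accumulation point solves (1). If $c\ne c^*$, as is the case under (B), then every accumulation point solves (1).*

*Proof.* i) Suppose that $c_k\to\infty$. Each doubling of $c_k$ comes with a halving of $v_k$, so $c_kv_k\le1$ and $v_k\to0$. By (6) and (2), along $T$ the points $x^k$ are bounded and $\varepsilon_k,\eta_k\to0$. Let $M$ be a Lipschitz constant for $f$ and $F$ on a ball containing all iterates and sampled points of these iterations. Then

$$\Delta_k\le M(1+c_k)v_k^2\le2Mv_k\to0\qquad(k\in T),$$

so Lemma 2 applies to $T$.

Now let $k\to\infty$ through the iterations that double $c_k$. There $F(x^{k+1})>v_k$, so by (7) and (A) every sampled point eventually satisfies

$$F(y)>v_k-M(2v_k^2+\alpha_k)>0 .$$

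The sampled vectors are then subgradients of $f+c_kF$, with no positive part. Lemma 2 with $z=\tilde x$ gives

$$f(z^k)+c_kF(z^k)\ \ge\ f(y^k)+c_kF(y^k)-o(1)\ \ge\ \min f-o(1).$$

The left side tends to $-\infty$, since $z^k\to\tilde x$ and $F(\tilde x)<0$. This is a contradiction.

ii) Write $P=P(\cdot,c)$ and consider only large $k$. The values $P(x^k)$ are nonincreasing and $P\ge f$. Hence $\{x^k\}$ is bounded, $\Delta_k\to0$, and $\varepsilon_k=\max\{\sqrt{\Delta_{k-1}},\delta_k\}\to0$.

The set $K=\{k:\Delta_k\le\Delta_{k-1}\}$ is infinite, because $0\le\Delta_k\to0$. By (4) and $|d|>\varepsilon_k$, each move in iteration $k$ lowers $P$ by at least $m_2\varepsilon_k$ times its length. Therefore

$$m_2\varepsilon_k\eta_k\le\Delta_k\le\Delta_{k-1}\le\varepsilon_k^2\qquad(k\in K),$$

and $\eta_k\to0$ along $K$. For any $z$, Lemma 2 now gives $P(z^k)\ge P(y^k)-o(1)$, and in the limit $P(z)\ge\lim P(x^k)$. Thus

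$$\lim P(x^k)=\min P\le f^*<L,$$

and every accumulation point minimizes $P$.

If $T$ were finite, $v_k$ would be eventually constant and (6) would hold for all large $k\in K$, which is absurd. So $T$ is infinite and $v_k\to0$. Since doubling has stopped, $F(x^{k+1})\le v_k$ for large $k\in T$. The accumulation points of $\{x^{k+1}\}_{k\in T}$ are therefore feasible minimizers of $P$. They solve (1), and $\min P=f^*$.

In particular $c\ge c^*$. If $c\ne c^*$, choose $c'<c$ with $\min P(\cdot,c')=f^*$. Every accumulation point $x$ of $\{x^k\}$ satisfies

$$f^*=P(x,c')+(c-c')F(x)_+\ge f^*+(c-c')F(x)_+ .$$

Hence $F(x)\le0$ and $f(x)=f^*$. ∎

Lemma 2 also shows what remains true under the hypotheses of [10] alone.

**Proposition 4.** *Assume (2) and the conditions of Section 2, but neither (A) nor (B). Then $T$ is infinite, $\{x^{k+1}\}_{k\in T}$ is bounded, and all its accumulation points solve (1).*

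*Proof.* For bounded $c_k$ this was shown in part ii). Let $c_k\to\infty$. The first paragraph of part i) did not use (A), so Lemma 2 applies to $T$, and $x^{k+1}-x^k\to0$ along $T$. By (6), $c_kF(x^k)_+<L-\min f$ on $T$, so the accumulation points are feasible. If $F(z)<0$, then for large $k\in T$

$$f(z^k)=P_k(z^k)\ge P_k(y^k)-o(1)\ge f(x^k)-o(1).$$

Thus each of these accumulation points $x$ has $f(x)\le f(z)$. By (2), such points $z$ are dense in the feasible set. ∎

## 4. Examples

Both examples satisfy all the hypotheses of Theorem 3 of [10]. They use the freedom left there in choosing subgradients and the first trial step of each line search. We take $m_1=0.2$, $m_2=0.1$ and $\beta_1=\beta_2=\beta=0.3$, as in the experiments of [10], with $\delta=1/2$ and $L=2$. Only two kinds of step occur:

- a *null step* $(t_L,t_R)=(0,t)$, where $P_k(x-td)\ge P_k(x)$ and $0<t|d|\le\alpha_k$;
- a *full step* $t_L=t_R=t>0$, where $P_k(x-td)=P_k(x)-0.2\,t|d|^2$.

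The line search of [10] returns each of these when its first trial is $t$. An iteration that takes only null steps is called *idle*. By Lemma 1 it ends, and then $x^{k+1}=x^k$. Note also that if $\langle d,g\rangle<0$, then Step 6 is used and $|d-g|>\varepsilon_k$, so

$$0.45|d|^2\le\gamma<|d|^2. \tag{9}$$

**Example 1: (B) holds, but $c_k\to\infty$.** On $R$, let

$$f(x)=|x-1|/2,\qquad F(x)=x,\qquad x^0=0.01,\qquad \delta_k=0.1/(k+1).$$

Then $f^*=c^*=1/2$. For $c\ge1$ and $x\le1$, the excess $e(x)=P(x,c)-1/2$ equals $\max\{ax,-x/2\}$, where $a=c-1/2$. We construct a run with all $x^k>0$ and put $e_k=P_k(x^k)-1/2$ and $\alpha_k=4e_k$. We check at the end that $\alpha_k\to0$.

At a point $x\in(0,1)$ with $e(x)\le e_k$, a null step is always available. If $d<0$, sample a nearby point on the right. If $d>0$, sample $-2e(x)$, which lies at distance at most $4e(x)$.

The run consists of stages. Each stage begins with idle iterations, which continue until the coefficient doubles. This must happen, because (6) holds from the second idle iteration on, so $v_k$ falls below $F(x^k)$.

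The stage ends with one more iteration $k$. Here $\varepsilon_k=\delta_k\le0.1$, and initially $d=a=c_k-1/2$. Take the full step to the point $-u<0$ determined by $ax^k-u/2=0.2a(x^k+u)$. This gives

$$e(-u)=\frac{2e_k}{c_k+2}.$$

Now $g=-1/2$, and by (9) the new direction is $d=-0.15$. The average rate of decrease of $P_k$ from $-u$ to $w$ is $1/2$ at $w=0$, and is zero at the point $w>0$ where $e(w)=e(-u)$. In between it takes the value $0.2|d|$. So a second full step leads to a point $w>0$ with $e(w)<e(-u)$. Finish the iteration with null steps.

In a stage that starts with coefficient $c$, the doubling multiplies the excess by at most $3$, and the last iteration multiplies it by at most $1/(c+1)$. Since $c=1,2,4,\dots$ in successive stages, $e_k\le4.5e_0<0.025$ and $e_k\to0$. Hence $x$ stays in $(-0.05,0.05)$, Step 3 never intervenes, and $P_k(x^k)<L$, as the construction requires. Thus $\alpha_k\to0$ and the run is admissible, yet $c_k\to\infty$.

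**Example 2: (A) holds, but an accumulation point is infeasible.** On $R^2$, let $\alpha_k=4^{-k}$ and

$$f(x)=-x_1+2\operatorname{dist}(x_1,[0,1])+|x_2|/2,\qquad F(x)=x_1+|x_2|/2 .$$

We have $P(\cdot,1)\ge f+F\ge0=f(0)$ and $P((1,0),c)=c-1$. So $f^*=0$ and $c^*=1$.

We shall keep $c_k=1$. Then $P_k(x)=|x_2|$ on the strip $0\le x_1\le1$. For $w\ne0$ and any $b\in[0,1]$, sampling may return $(-b,\operatorname{sign}w)$ at $(0,w)$ and $(b,\operatorname{sign}w)$ at $(1,w)$. The two edges are symmetric in this respect, so we describe iterations starting at $(0,w)$, where $0<2w\le\alpha_k$.

*Idling.* Use $b=0$ and take null steps, sampling $(0,-w)$ when $d$ points up and $(0,2w)$ when it points down. Here $p=0$, and (9) gives $d=(0,(-\beta)^i)$ after $i$ steps. Continuing in this way gives an idle iteration.

*Crossing.* Let $h=\beta^i$ with $i$ even, and suppose that $\varepsilon_k\le h/2$. Proceed as above until $d=(0,h)$, and in the next null step choose $g=(-b,-1)$. For $j\le i$ we have $|q^j|\ge\beta^j|g|\ge h$, so Step 6 rejects $q^j$. The next candidate is $q=p+\beta h(g-p)$. As $h\to0$, uniformly in $b\in[0,1]$,

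$$\frac ph\to(0,1)+\frac g{1+b^2},\qquad \frac qh\to(-b\theta,\,1-\theta),\qquad\text{where } \theta=\beta+\frac1{1+b^2}.$$

The function $1-\theta$ is strictly increasing in $b$ and vanishes at $b^2=3/7$. For small $h$, the intermediate value theorem therefore gives $b=b(h)$ such that the second coordinate of $q$ is $q_2=0.2|q|^2$. With this choice, $q/h\to(-\sqrt{3/7},0)$.

Since $1/4<3/7<0.45$, for small $h$ Step 6 accepts $q$, and $|q|>\varepsilon_k$. Also $s(h):=q_2/|q_1|$ lies in $(0,h)$ and does not depend on $w$. If $s(h)<w$, then $t=1/|q_1|$ is a full step to $(1,w-s(h))$. Step 3 ends the iteration with $\eta_k>1$, so (6) fails and $c_k$ is unchanged.

*The run.* Fix a large integer $N$. For $j\ge0$ put $h_j=\beta^{4(j+N)}$, and let $\delta_k=h_j^3/2$ for $k=3j,3j+1,3j+2$. Start at

$$x^0=(0,w_0),\qquad w_0=\sum_{j\ge0}\big(s(h_j^3)+s(h_j)\big).$$

Cross with $h=h_j^3$ in iteration $3j$, cross back with $h=h_j$ in iteration $3j+1$, and idle in iteration $3j+2$.

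The height $w_k$ of $x^k$ is the sum of the remaining decrements, so it exceeds the next one. In the three iterations of cycle $j$ we have $2w_k\le6h_j\le4^{-k}$, because $\beta^4<1/64$ and $N$ is large. Moreover,

$$\varepsilon_{3j}=h_j^3/2,\qquad \varepsilon_{3j+1}\le h_j^{3/2}\le h_j/2 .$$

So every crossing is admissible. In the idle iterations $F(x^{k+1})=w_k/2\le2^{-k}\le v_k$, so they do not change $c_k$ either. Thus $c_k=1$ for all $k$, while $x^{3j+1}\to(1,0)$ and $F(1,0)=1$.
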